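\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}

\title{The main hub in location problems with routing cost:\\ discrete limit and second order expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the location of $N$ airports when a routing cost $K\sum_{i,j}|x_i-x_j|^q$ is added to the location cost of order $p$. For a continuum approximation of this problem, Buttazzo, Guarino Lo Bianco and Oliviero computed a $\Gamma$-limit which identifies a main hub. We show that their functional is the $\Gamma$-limit of the $N$-point problem itself in the sharp range $N^{-2-p/d}\ll K\ll N^{-1}$, and we find the limits for larger $K$. We then compute the next term of the $\Gamma$-expansion, for all $p,q>0$ in dimension $d\ge2$; its order changes at $q=(d+2)(d+p)/d$. We also determine the exponents for which the optimal measures contain a Dirac mass before passing to the limit.
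\end{abstract}

\section{Introduction}\label{sint}

Many planning questions come down to choosing finitely many sites from which a region is served. Given a compact set $\Omega\subset\R^d$ and a density of resources $\rho$, the classical {\it location problem} asks for the set $\Sigma=\{x_1,\dots,x_N\}$ which minimizes $\int_\Omega\dist(x,\Sigma)^p\rho\,dx$. Its behavior for large $N$ is well understood (see \cite{za82,gl00,bjr02,gr04}), and Section \ref{sloc} contains what we need of this theory.

Buttazzo, Guarino Lo Bianco and Oliviero \cite{bgo14} regard the points as airports and charge for the connection of every pair. With mass independent routing costs, this gives the total cost
\be\label{eE}
E_{N,K}=\int_\Omega\dist(x,\Sigma)^p\rho(x)\,dx+K\sum_{i,j}|x_i-x_j|^q.
\ee
They replace the first term by its asymptotic form and arrive at the functional
$$F_\eps(\mu)=\eps\int_\Omega\frac{\rho}{u^{p/d}}\,dx+\iint|x-y|^q\,d\mu\,d\mu,\qquad\eps=\frac{C_{p,d}}{KN^{2+p/d}},$$
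where $u$ is the density of the absolutely continuous part of the probability $\mu$, and $C_{p,d}$ is the constant of Section \ref{sloc}. Put $\alpha=p/(d+p)$ and $\beta=d/(d+p)$. The main theorem of \cite{bgo14} (see also \cite[Chapter 2]{gu14}) says that $G_\eps=\eps^{-\beta}F_\eps$ $\Gamma$-converges, as $\eps\to0$, to a functional which is finite only on Dirac masses $\delta_z$, where it equals
\be\label{eH}
H(z)=\Big(1+\frac pd\Big)\Big(\frac{2d}p\Big)^\alpha\int_\Omega\rho(x)^\beta|x-z|^{q\alpha}\,dx.
\ee
The optimal measures therefore concentrate at a minimum point of $H$, the {\it main hub}. We know of no later refinement of this theorem. Here it is strengthened in three ways, which are stated precisely in Section \ref{spbm}.

First, we remove the continuum approximation. The asymptotic form of the location cost is infinite on Dirac masses, so the theorem of \cite{bgo14} does not by itself describe the minimizers of \eqref{eE}. In Section \ref{sdis} we prove that the rescaled cost \eqref{eE} $\Gamma$-converges to $H$ whenever $N^{-2-p/d}\ll K\ll N^{-1}$, and we find the number and the distribution of the airports away from the hub. Neither end of this range can be relaxed. In particular, for fixed $K$ the hub is in general not a minimum point of $H$.

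Second, in Section \ref{sopt} we show that for small $\eps>0$ almost all the mass of an optimal measure sits in one atom if $\min\{q,2\}<d+p$, and that this condition is sharp.

Third, in Section \ref{sgam} we compute the second order $\Gamma$-limit in the sense of \cite{ab93}. For $d\ge2$, a convex region and a continuous density, it gives
\be\label{eexp}
\min G_\eps=\min H+\omega\min_{\{H=\min H\}}J+o(\omega)
\ee
with an explicit function $J$, where
\be\label{eomega}
\omega=\begin{cases}
\eps^\beta&\hbox{if }q<q_*,\\
\eps^\beta\log(\eps^{-\beta})&\hbox{if }q=q_*,\\
\eps^{\beta\gamma}&\hbox{if }q>q_*,
\end{cases}
\qquad q_*=\frac{d+2}\beta,\qquad\gamma=\frac{d+q\alpha}{q-2}.
\ee
When $H$ has several minimum points, the hub must minimize $J$ among them. Section \ref{sexa} gives some examples.

Some related results should be mentioned. Hardin, Saff and Vlasiuk \cite{hsv21} treat the location problem with an external field, in the scaling where the points keep a limit density. Chen and Xie \cite{cx26} study a different routing cost, the length of a tour through the points. Minimizers made of a density and one atom appear in the work of Carrillo, Delgadino, Dolbeault, Frank and Hoffmann \cite{cddfh19} and of Carrillo, Delgadino, Frank and Lewin \cite{cdfl22}, where the first term of $F_\eps$ is replaced by $-\int_{\R^d}u^k$ with $0<k<1$. Lemma \ref{lEL} is the analogue of their Euler--Lagrange equation, and a profile of the type \eqref{ebar} occurs in \cite{cdfl22} for $q=4$. Those papers use radial symmetry, which is not available here.

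\section{The optimal location problem}\label{sloc}

Throughout the paper $p,q>0$, the set $\Omega$ is the closure of a bounded open set and satisfies $|\partial\Omega|=0$, and $\rho\in L^1(\Omega)$ is nonnegative with $\int\rho>0$. We write $s=p/d$, so that $\beta=1/(1+s)$ and $\alpha=s\beta=1-\beta$. The letter $C$ denotes positive constants independent of $N$, $K$ and $\eps$.

Let $e_n$ be the minimum of $\int_{[0,1]^d}\dist(x,\Sigma)^p\,dx$ among the sets $\Sigma\subset\R^d$ with at most $n$ points. By projection, $\Sigma$ may be taken in the cube. On a cube $Q$ the corresponding minimum is $|Q|^{1+s}e_n$. Zador's theorem (\cite{za82,gl00}; see \cite{gr04,hsv21} for all $p>0$) states that $n^se_n$ tends to a constant $C_{p,d}\in(0,\infty)$. We need a rate, and any power of $n$ will do. The usual subdivision argument gives the following one.

\begin{lemm}\label{lzador}
For every $n\ge1$ we have $C_{p,d}\le n^se_n\le C_{p,d}\big(1+Cn^{-1/(2d)}\big)$.
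\end{lemm}

\begin{proof}
Tiling gives $e_{nk^d}\le k^{-p}e_n$, and $k\to\infty$ yields the first inequality. For the second one set
$$\Pi(t)=\min_\Sigma\Big\{\int_{[0,t]^d}\dist(x,\Sigma)^p\,dx+sC_{p,d}\,\#\Sigma\Big\},\qquad t\ge2.$$
Using $\lceil t^d\rceil$ points we see that $\limsup_{t\to\infty}t^{-d}\Pi(t)\le(1+s)C_{p,d}$. There is $R=R(p,d)$ such that every optimal $\Sigma$ satisfies $\dist(x,\Sigma)<R$ on the cube. Indeed, if this failed at $x$, adding $x$ to $\Sigma$ would save at least $((R-1)^p-1)/C$ on $B_1(x)$.

Divide a cube of side $k(t+2R)$ into $k^d$ equal cubes. In each of them the concentric cube of side $t$ is served only by interior points. Hence $k^d\Pi(t)\le\Pi(k(t+2R))$, and so $\Pi(t)\le(1+s)C_{p,d}(t+2R)^d$.

Let an optimal set for $\Pi(t)$ have $j=yt^d$ points. The first inequality gives $y^{-s}+sy\le(1+s)(1+C/t)$, so that $|y-1|\le C_1t^{-1/2}$ for large $t$. Therefore
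$$t^{d+p}e_j=\Pi(t)-sC_{p,d}\,j\le C_{p,d}\,t^d(1+Ct^{-1/2}).$$
For large $n$ choose $t$ with $t^d(1+C_1t^{-1/2})=n$, and use $e_n\le e_j$.
\end{proof}

\section{Routing costs}\label{spbm}

\subsection{The rescaled functionals}

Let $\PP$ be the set of probabilities on $\Omega$ with the weak* topology, and let $\PP_N$ be the set of measures $\frac1N\sum_{i=1}^N\delta_{x_i}$ with $x_i\in\Omega$. We allow repeated points; since \eqref{eE} is continuous in the $x_i$, this affects neither infima nor $\Gamma$-limits. We regard $E_{N,K}$ as a functional on $\PP$, equal to $+\infty$ outside $\PP_N$. A function $\Phi$ on $\Omega$ is identified with the functional equal to $\Phi(z)$ at $\delta_z$ and to $+\infty$ at all other measures. Set
$$V(x)=|x|^q,\qquad I(\mu)=\iint V(x-y)\,d\mu\,d\mu,\qquad\tau=\eps^\beta,\qquad M=N\tau=\Big(\frac{C_{p,d}}{KN}\Big)^\beta.$$
The range $N^{-2-s}\ll K\ll N^{-1}$ means exactly that $\eps\to0$ and $M\to\infty$. If $\tau v$ is the density of the absolutely continuous part of $\mu$, then
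$$G_\eps(\mu)=\int_\Omega\rho v^{-s}\,dx+\frac{I(\mu)}\tau,$$
the integrand being zero where $\rho=0$. The discrete counterpart is $G_{N,\eps}=M^sE_{N,K}/C_{p,d}$, that is
$$G_{N,\eps}(\mu)=\frac{M^s}{C_{p,d}}\int_\Omega\dist(x,\spt\mu)^p\rho\,dx+\frac{I(\mu)}\tau,\qquad\mu\in\PP_N.$$

Put $f=(s\rho/2)^\beta$. As in \cite{bgo14}, we use Young's inequality in the form
\be\label{eyoung}
\rho v^{-s}+2wv\ge\frac2\alpha fw^\alpha\qquad(v,w\ge0),
\ee
where for $w>0$ equality holds if and only if $v=fw^{-\beta}$. Then $H(z)=\frac2\alpha\int f|x-z|^{q\alpha}\,dx$, and we set
$$\phi_z(x)=f(x)|x-z|^{-q\beta},\qquad Z=\{z\in\Omega\ :\ H(z)=\min\nolimits_\Omega H\}.$$
The first term of $G_\eps$ is the supremum of $\frac2\alpha\int fw^\alpha\,dx-\frac2\tau\int w\,d\mu$ over bounded Borel functions $w\ge0$. To see this, use \eqref{eyoung} and the truncations of $(f/v)^{1/\beta}$, set to zero on a null set carrying the singular part of $\mu$. By density, continuous $w$ suffice. Hence $G_\eps$ is lower semicontinuous and has minimizers.

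Finally, we introduce the kernels
\begin{align*}
W(a,b)&=|a-b|^q-|a|^q-|b|^q,\\
\widetilde W(a,b)&=W(a,b)+q\big(|a|^{q-2}+|b|^{q-2}\big)\,a\cdot b\qquad(q>2).
\end{align*}
Once a point $z$ is given, we always write $a=x-z$ and $b=y-z$. Since $W(a,0)=W(0,b)=0$, every probability $\mu=\tau v\,dx+m\delta_z$ satisfies
\be\label{eid}
G_\eps(\mu)=\int_\Omega\big(\rho v^{-s}+2|a|^qv\big)\,dx+\tau\iint W(a,b)v(x)v(y)\,dx\,dy.
\ee

\subsection{Statement of the results}

The result to be improved is the following.

\begin{thm}[\cite{bgo14}]\label{tbgo}
As $\eps\to0$ the functionals $G_\eps$ $\Gamma$-converge to $H$.
\end{thm}

The recovery sequence of \cite{bgo14} has $v=\phi_z$. When $\phi_z$ is not integrable, one takes $v=\min\{\phi_z,n\}$ in \eqref{eid}, which bounds the $\Gamma$-limsup by $H(z)+n^{-s}\int\rho$ for every $n$.

\begin{thm}\label{tdis}
Let $N\to\infty$ and $K=K_N>0$.
\begin{itemize}
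\item[i)] If $KN^{2+s}\to\infty$ and $KN\to0$, then $G_{N,\eps}$ $\Gamma$-converges to $H$. In particular
$$\min E_{N,K}\sim C_{p,d}^\beta(KN)^\alpha\min H,$$
and optimal configurations converge, up to subsequences, to $\delta_z$ with $z\in Z$. Along such a subsequence, for every Lipschitz function $\chi$ vanishing near $z$,
\be\label{esat}
\frac1M\sum_{i=1}^N\chi(x_i)\to\int_\Omega\chi\phi_z\,dx.
\ee
\item[ii)] If $KN\to\lambda\in(0,\infty]$, then $E_{N,K}$ $\Gamma$-converges to $H_\lambda$, where $H_\infty(z)=\int_\Omega|x-z|^p\rho\,dx$ and, for finite $\lambda$,
$$H_\lambda(z)=\inf_{S\subset\Omega\ {\rm finite}}\Big\{\int_\Omega\dist(x,S\cup\{z\})^p\rho\,dx+2\lambda\sum_{y\in S}|y-z|^q\Big\}.$$
\end{itemize}
\end{thm}

\begin{thm}\label{tatom}
Let $\rho$ be bounded, and let $\Omega$ be convex if $q\ge d+p$. Every minimizer of $G_\eps$ has the form $u\,dx+m\delta_z$. Moreover:
\begin{itemize}
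\item[i)] if $\min\{q,2\}<d+p$, in particular if $d\ge2$, then $m\to1$ as $\eps\to0$;
\item[ii)] if $\min\{q,2\}\ge d+p$ and $\inf\rho>0$, then $m=0$ for every $\eps>0$.
\end{itemize}
\end{thm}

For the second order result we make the following assumption.
\begin{itemize}
\item[(A)] The density $\rho$ is bounded. If $q\ge d+p$, then $\Omega$ is convex and $d+q\alpha>2$. If $q\ge q_*$, then $\rho$ is continuous.
\end{itemize}
This puts no restriction on $p$ and $q$ when $d\ge2$. When $d=1$ it excludes only $1+p\le q\le1+1/p$. Note that under (A) the inequality $q\ge d+p$ implies $q>2$. For $q\ge q_*$ we define the positive quadratic form
$$A_z(\xi)=\frac12\int_\Omega D^2V(y-z)\xi\cdot\xi\;\phi_z(y)\,dy,$$
which is finite because $d+q\alpha>2$. We set $J=+\infty$ outside $Z$ and, for $z\in Z$,
\be\label{eJ}
J(z)=\begin{cases}
\displaystyle\iint W(a,b)\phi_z(x)\phi_z(y)\,dx\,dy&\hbox{if }q<d+p,\\[3mm]
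\displaystyle\iint\widetilde W(a,b)\phi_z(x)\phi_z(y)\,dx\,dy&\hbox{if }d+p\le q<q_*,\\[3mm]
\displaystyle\frac{2f(z)}{q-2}\int_{\mathbb S^{d-1}}A_z&\hbox{if }q=q_*,\\[3mm]
\displaystyle\frac{2f(z)}{d+q\alpha}\,{\rm B}(1-\gamma,\gamma-\alpha)\int_{\mathbb S^{d-1}}A_z^\gamma&\hbox{if }q>q_*.
\end{cases}
\ee
Here ${\rm B}$ is Euler's Beta function, and $\alpha<\gamma<1$ in the last case.

\begin{thm}\label{tsec}
Assume {\rm(A)} and let $\omega$ be given by \eqref{eomega}. As $\eps\to0$ the functionals $(G_\eps-\min H)/\omega$ $\Gamma$-converge to $J$. In particular \eqref{eexp} holds, and every limit of minimizers of $G_\eps$ is a Dirac mass at a minimum point of $J$.

If in addition $\Omega$ has Lipschitz boundary and $\rho$ is H\"older continuous, there is $\theta>0$ such that the same conclusions hold for $G_{N,\eps}$, provided $\eps\to0$ and $\eps\ge N^{-\theta}$.
\end{thm}

\subsection{Two lemmas}

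From now on $\psi$ denotes a function $\psi(x)=\Lambda|x-x_0|^2$ with $\Lambda\ge0$ and $x_0\in\Omega$. Constants may depend on an upper bound for $\Lambda$. We write $G+\psi$ for the functional $G(\mu)+\int\psi\,d\mu$, and
$$R(\mu)=\frac{I(\mu)}\tau+\int\psi\,d\mu.$$
The first lemma is a variant of the description of $\Gamma$-limits by Moreau--Yosida approximation \cite[Chapter 9]{dm93}.

\begin{lemm}\label{lcrit}
Let $\Phi_n:\PP\to(-\infty,+\infty]$ be lower semicontinuous, and suppose that $I(\mu_n)\to0$ along every subsequence on which $\Phi_n(\mu_n)$ is bounded above. Let $\Phi:\Omega\to(-\infty,+\infty]$ be lower semicontinuous and finite somewhere. If $\min(\Phi_n+\psi)\to\min_\Omega(\Phi+\psi)$ for every $\psi$, then $\Phi_n$ $\Gamma$-converges to $\Phi$.
\end{lemm}

\begin{proof}
Since $I$ is continuous and vanishes only at Dirac masses, it is enough to consider $\delta_z$. Take $\psi=\Lambda|x-z|^2$. If $\Phi(z)<\infty$, the minimizers $\mu_n$ of $\Phi_n+\psi$ satisfy
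$$\limsup_n\Phi_n(\mu_n)\le\Phi(z),\qquad\limsup_n\int|x-z|^2\,d\mu_n\le\frac{\Phi(z)-\min\Phi}\Lambda,$$
and a diagonal sequence with $\Lambda\to\infty$ is a recovery sequence. Conversely, if $\mu_n\rightharpoonup\delta_z$, then $\liminf_n\Phi_n(\mu_n)\ge\min_\Omega(\Phi+\psi)$, which tends to $\Phi(z)$ as $\Lambda\to\infty$.
\end{proof}

The second lemma says that any part of a measure can be gathered at one point, saving all of its internal routing cost.

\begin{lemm}\label{lcoll}
Let $\nu$ and $\sigma$ be finite nonnegative measures on $\Omega$. There is $z\in\Omega$ such that
$$R\big(\nu+\sigma(\Omega)\delta_z\big)\le R(\nu+\sigma)-I(\sigma)/\tau.$$
\end{lemm}

\begin{proof}
We have $R(\nu+\sigma)=R(\nu)+\int(2\tau^{-1}V*\nu+\psi)\,d\sigma+I(\sigma)/\tau$. Take for $z$ a minimum point of the integrand.
\end{proof}

\section{The $\Gamma$-convergence result for $N$ airports}\label{sdis}

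The main step is a comparison of the discrete and the continuum problem whose error depends on $M$ alone, however concentrated the measures are.

\begin{prop}\label{pcomp}
There is a function $\zeta(M)$, tending to zero as $M\to\infty$, such that for all large $M$ and all $\eps\le1$
$$\big|\min(G_{N,\eps}+\psi)-\min(G_\eps+\psi)\big|\le C\zeta(M).$$
If $\Omega$ has Lipschitz boundary and $\rho$ is H\"older continuous, then $\zeta(M)\le CM^{-\kappa}$ for some $\kappa>0$.
\end{prop}

Let $h=M^{-1/(2d)}$, and let $Q$ run over the half-open cubes of the grid $h\mathbb Z^d$ which are contained in $\Omega$. Let $\rho_h$ be equal to the mean $\rho_Q$ of $\rho$ on each $Q$, and to zero elsewhere. The quantity
$$\xi=\|\rho-\rho_h\|_{L^1}+\Big|\Omega\setminus\bigcup Q\Big|+h^{\min\{q,1\}}$$
tends to zero with $h$. We choose $\eta=\eta(M)\to0$ so slowly that
$$\zeta:=\eta+\eta^s+\eta^{-1-s}\xi+(\eta Mh^d)^{-1/(2d)}\to0.$$
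Under the additional assumptions $\xi$ is bounded by a power of $h$, and a small negative power of $M$ serves as $\eta$.

Let $X$ be a maximal $\ell$-separated subset of $\Omega$, where $\ell=C(\eta M)^{-1/d}$ with $C$ large enough. Then
\be\label{enet}
\#X\le\eta M,\qquad\dist(x,X)<\ell\ \hbox{ on }\Omega,\qquad M^s\ell^p\le C\eta^{-s},\qquad\ell/h\le C\zeta.
\ee
Suppose that $\mu'\in\PP$ is obtained from $\mu\in\PP$ by moving a mass at most $\tau|\Omega|/\eta$ within the closed cubes, and a mass at most $C\tau\zeta$ arbitrarily. Then
\be\label{emove}
|R(\mu')-R(\mu)|\le C\zeta.
\ee
Indeed, $I(\mu')-I(\mu)=\int V*(\mu+\mu')\,d(\mu'-\mu)$, and $V$ is H\"older continuous of exponent $\min\{q,1\}$ on bounded sets. Note also that $\min(G_\eps+\psi)\le C$ for $\eps\le1$, as the measure $\tau|\Omega|^{-1}dx+(1-\tau)\delta_z$ shows.

\subsection{The upper bound}

Let $\mu$ minimize $G_\eps+\psi$, let $\tau v$ be its density, and put $g=\min\{v,1/\eta\}$. Lemma \ref{lcoll} gives a probability $\mu_1=\tau g\,dx+m\delta_z$ with $R(\mu_1)\le R(\mu)$. Set
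$$g_\eta=(1-2\eta\tau)g+\frac\eta{|\Omega|},\qquad n_Q=\Big\lfloor M\int_Qg_\eta\,dx\Big\rfloor\ge\frac{\eta Mh^d}C.$$
Since $\tau\int g\le1$, we have $\sum n_Q+\#X\le N$ and $\int|g_\eta-g|\le3\eta$. Define $\mu'\in\PP_N$ by placing $n_Q$ airports optimally in each closed cube, one at each point of $X$, and all the others at $z$. We have
$$\sum_Q\Big|\frac{n_Q}N-\tau\int_Qg\Big|+\frac{\#X}N+\tau\int_{\Omega\setminus\bigcup Q}g\le C\tau\Big(\eta+\frac1{Mh^d}+\frac\xi\eta\Big)\le C\tau\zeta.$$
Thus \eqref{emove} applies to $\mu_1$ and $\mu'$, and $R(\mu')\le R(\mu)+C\zeta$.

By \eqref{enet}, Lemma \ref{lzador} and Jensen's inequality,
\begin{align*}
\frac{M^s}{C_{p,d}}\int\dist(x,\spt\mu')^p\rho\,dx
&\le C\eta^{-s}\xi+(1+C\zeta)\sum_Q\rho_Q|Q|\Big(\frac{M|Q|}{n_Q}\Big)^s\\
&\le C\zeta+(1+C\zeta)\int\rho_hg_\eta^{-s}\,dx.
\end{align*}
Since $g_\eta\ge\eta/|\Omega|$ and $g^{-s}\le v^{-s}+\eta^s$,
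$$\int\rho_hg_\eta^{-s}\,dx\le C\eta^{-s}\xi+(1+C\eta)\int\rho\,(v^{-s}+\eta^s)\,dx\le\int\rho v^{-s}\,dx+C\zeta.$$
Hence $\min(G_{N,\eps}+\psi)\le\min(G_\eps+\psi)+C\zeta$.

\subsection{The lower bound}\label{sslow}

Now let $\mu$ minimize $G_{N,\eps}+\psi$. By the upper bound, $G_{N,\eps}(\mu)\le C$. Put
$$n_Q=N\mu(Q),\qquad k_Q=\#(X\cap Q),\qquad t_Q=\frac{n_Q+k_Q}{M|Q|}.$$
Adding $X$ to $\spt\mu$ does not increase the location cost. After this addition all distances are less than $\ell$, so the cube of side $h-2\ell$ concentric with $Q$ is served only by points of $Q$. Lemma \ref{lzador} and \eqref{enet} give
\be\label{elow}
\frac{M^s}{C_{p,d}}\int\dist(x,\spt\mu)^p\rho\,dx\ge\Big(1-\frac{2\ell}h\Big)^{d+p}\sum_Q\rho_Q|Q|\,t_Q^{-s}-C\eta^{-s}\xi.
\ee

Spreading the hub over a cube could cost too much routing, so we spread only part of the mass. In each $Q$ we take from $\mu$ the mass $\min\{n_Q/N,\tau|Q|/\eta\}$ and distribute it uniformly on $Q$. Call the result $\mu_1$. Choose $g$ with
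$$\int_\Omega g\,dx=2\eta,\qquad g\ge\frac\eta{|\Omega|}+\sum_Q\frac{k_Q}{M|Q|}1_Q,$$
and set $\mu'=(1-2\eta\tau)\mu_1+\tau g\,dx$. By \eqref{emove}, $R(\mu')\le R(\mu)+C\zeta$. The density $\tau v'$ of $\mu'$ satisfies $v'\ge\eta/|\Omega|$ on $\Omega$ and $v'\ge(1-2\eta)\min\{t_Q,1/\eta\}$ on $Q$. Therefore
$$\int\rho\,(v')^{-s}\,dx\le C\eta^{-s}\xi+(1+C\eta)\sum_Q\rho_Q|Q|\big(t_Q^{-s}+\eta^s\big).$$
Together with \eqref{elow}, this gives $(G_\eps+\psi)(\mu')\le(G_{N,\eps}+\psi)(\mu)+C\zeta$, and Proposition \ref{pcomp} is proved. The construction also shows that, for Lipschitz $\chi$,
\be\label{eclose}
\Big|\int\chi\,d(\mu'-\mu)\Big|\le C_\chi\tau\zeta.
\ee

\subsection{Proof of Theorem \ref{tdis}}

i) Theorem \ref{tbgo} and the compactness of $\PP$ give $\min(G_\eps+\psi)\to\min_\Omega(H+\psi)$. Proposition \ref{pcomp} and Lemma \ref{lcrit} then yield the $\Gamma$-convergence, hence the convergence of minima and minimizers.

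To prove \eqref{esat}, let the minimizers $\mu$ tend to $\delta_z$, and let $\mu'$ be as in Subsection \ref{sslow} with $\psi=0$. Then $\mu'\rightharpoonup\delta_z$ and $G_\eps(\mu')\to H(z)$. We repeat the liminf argument of \cite{bgo14} with an additional term. Fix $t\in\R$ with $|t\chi|\le|x-z|^q$, and a ball $B$ centered at $z$ on which $\chi=0$. We have
$$I(\mu')\ge2\int_{\Omega\setminus B}V*(\mu'\lfloor B)\,d\mu',$$
and $V*(\mu'\lfloor B)\to|x-z|^q$ uniformly on $\Omega$. Apply \eqref{eyoung} on $\Omega\setminus B$ with $w=V*(\mu'\lfloor B)+t\chi/2$, pass to the limit, and then shrink $B$. We obtain
$$H(z)+\liminf\frac t\tau\int\chi\,d\mu'\ge\frac2\alpha\int f\Big(|x-z|^q+\frac{t\chi}2\Big)^\alpha dx\ge H(z)+t\int\chi\phi_z\,dx-C_\chi t^2.$$
Letting $t\to0$ from both sides gives $\tau^{-1}\int\chi\,d\mu'\to\int\chi\phi_z$. By \eqref{eclose} this is \eqref{esat}.

\medskip

ii) Since $KN^2\to\infty$, the $\Gamma$-limit is infinite outside Dirac masses. For the limsup inequality, place one airport at each point of $S$ and all the others at $z$, with $S=\emptyset$ if $\lambda=\infty$. For finite $\lambda$ the routing cost is $2KN\sum_{y\in S}|y-z|^q+O(K)$, and $K\to0$.

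For the liminf inequality, let $\mu_N\rightharpoonup\delta_z$ have bounded cost. Fix $r\in(0,1)$ and put $S_N=\spt\mu_N\setminus B_r(z)$. Since $V*(\mu_N\lfloor B_r(z))\to|x-z|^q$ uniformly,
$$KN^2I(\mu_N)\ge(1-o(1))\,2KN\sum_{y\in S_N}|y-z|^q.$$
If $\lambda=\infty$, this forces $S_N=\emptyset$ for large $N$. Moreover $\dist(x,\spt\mu_N)\ge\dist(x,S_N\cup\{z\})-r$. In both cases
$$\liminf E_{N,K}(\mu_N)\ge H_\lambda(z)-Cr^{\min\{p,1\}},$$
and we let $r\to0$.\qed

\section{The optimal measures}\label{sopt}

In this section $\rho$ is bounded, $\psi$ is fixed, and $\mu$ is a minimizer of $G_\eps+\omega\psi$. Theorem \ref{tatom} needs only $\psi=0$; the general case is used in Section \ref{sgam}. We set
$$U=V*\mu+\tfrac12\tau\omega\psi.$$

\begin{lemm}\label{lEL}
There are a minimum point $z$ of $U$ on $\Omega$ and numbers $m\ge0$ and $c$ such that
$$\mu=\tau v\,dx+m\delta_z,\qquad v=f\,(U-c)^{-\beta},\qquad0\le U(z)-c\le C\eps,$$
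and $c=U(z)$ if $m>0$. Every sequence $\eps\to0$ has a subsequence along which $\mu\rightharpoonup\delta_{z_0}$, $z\to z_0$ and $v\to\phi_{z_0}$ a.e., for some $z_0\in Z$.
\end{lemm}

\begin{proof}
Denote by $L$ the first term of $G_\eps$, which is convex. Comparing $\mu$ with $(1-t)\mu+t\nu$ and letting $t\to0$, we see that $\mu$ minimizes $L(\nu)+\frac2\tau\int U\,d\nu$ on $\PP$. For $c\le\min U$, inequality \eqref{eyoung} gives
\be\label{edual}
L(\nu)+\frac2\tau\int(U-c)\,d\nu\ge\frac2\alpha\int f\,(U-c)^\alpha\,dx.
\ee
Let $v_c=f(U-c)^{-\beta}$, with $v_c=0$ where $f=0$. By monotone convergence, either $\tau\int v_c=1$ for some $c<\min U$, or $\tau\int v_c\le1$ for $c=\min U$. Fix this $c$. As $v_c$ is integrable, $\rho=0$ a.e.\ on $\{U=c\}$. The measure $\tau v_c\,dx$, completed if necessary to a probability by an atom in $\{U=c\}$, gives equality in \eqref{edual}. So does $\mu$, by minimality. Hence $\mu=\tau v_c\,dx+\sigma$ with $\sigma\ge0$ concentrated on $\{U=c\}$.

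Replacing $\sigma$ by an atom does not change $L$. Lemma \ref{lcoll} therefore gives $I(\sigma)=0$, so $\sigma=m\delta_z$. If $m=0$ we take for $z$ any minimum point of $U$. If $c<U(z)$, then $1=\tau\int v\le\tau(U(z)-c)^{-\beta}\int f$, which gives the bound on $U(z)-c$.

By Theorem \ref{tbgo}, along a subsequence $\mu\rightharpoonup\delta_{z_0}$ with $z_0\in Z$. Then $U\to|x-z_0|^q$ uniformly, so $z\to z_0$, $c\to0$ and $v\to\phi_{z_0}$ outside $z_0$.
\end{proof}

It remains to control $v$ near the hub. For $q<d+p$ we use an iteration on level sets in the style of De Giorgi, which needs no convexity.

\begin{lemm}\label{lsmall}
Let $q<d+p$ and $k=(d+p)/q$. For small $\eps$ we have $|\{v>t\}|\le Ct^{-k}$ for all $t\ge1$. Since $k>1$, the functions $v$ are bounded in $L^1$ and equi-integrable.
\end{lemm}

\begin{proof}
Put $D(t)=|\{v>t\}|$ and $\sigma_t=\mu-\tau\min\{v,t\}\,dx$. Replacing $\sigma_t$ by an atom increases $L$ by at most $\|\rho\|_\infty t^{-s}D(t)$. By Lemma \ref{lcoll} and minimality,
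$$I(\sigma_t)\le C\tau t^{-s}D(t).$$
On the other hand, for every $y$,
$$V*\sigma_t(y)\ge\tau t\int_{\{v>2t\}}|x-y|^q\,dx\ge\frac{\tau t}C\,D(2t)^{1+q/d}.$$
Set $Y(t)=t^kD(t)$. Since $kq/d=1+s$, the two estimates give
\be\label{eiter}
Y(2t)^{1+q/d}\le C_1Y(t)\qquad\hbox{whenever }\sigma_t(\Omega)\ge\tfrac12.
\ee
Let $C_2=\max\{|\Omega|,C_1^{d/q}\}$ and $C_3=|\Omega|+C_2\sum_{j\ge0}2^{j(1-k)}$, and assume $\tau C_3\le1/2$. We have $Y(1)\le C_2$. If $Y(2^j)\le C_2$ for $0\le j\le n$, then
$$\int\min\{v,2^n\}\,dx\le|\Omega|+\sum_{j<n}2^jD(2^j)\le C_3.$$
So \eqref{eiter} applies at $t=2^n$ and gives $Y(2^{n+1})\le C_2$. The claim follows by induction and the monotonicity of $D$.
\end{proof}

Now let $q\ge d+p$ and let $\Omega$ be convex. Since $q>1$, the function $U$ is $C^1$ on $\R^d$. Projection onto $\Omega$ does not increase it, so $z$ is a global minimum point and
\be\label{ecrit}
\nabla U(z)=0.
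\ee

\begin{lemm}\label{llarge}
Let $q\ge d+p$, $q>2$, and let $\Omega$ be convex. For small $\eps$,
\be\label{ebar}
v(x)\le C\,\bar v(x-z),\qquad\hbox{where }\bar v(a)=\big(|a|^q+\tau|a|^2\big)^{-\beta}.
\ee
\end{lemm}

\begin{proof}
Since $D^2V(x)\ge q|x|^{q-2}\,{\rm Id}$, we have
\begin{align*}
V(a-b)-V(b)+\nabla V(b)\cdot a&\ge q|a|^2\int_0^1(1-t)|ta-b|^{q-2}\,dt\\
&\ge\frac{|a|^2}C\big(|a|^{q-2}+|b|^{q-2}\big),
\end{align*}
the last step by homogeneity and compactness. Integrate with respect to $\mu(dy)$, and use \eqref{ecrit} and the convexity of $\psi$. This gives
$$U(x)-c\ge U(x)-U(z)\ge\frac1C\Big(|a|^q+|a|^2\int|y-z|^{q-2}\,d\mu(y)\Big).$$
Finally $U-c\le C$, so $v\ge f/C$, and the last integral is at least $\tau/C$.
\end{proof}

The two terms in $\bar v$ balance at the radius
$$r=\tau^{1/(q-2)},\qquad\hbox{for which }r^{d+q\alpha}=\tau^\gamma.$$
Splitting the integral at $|a|=r$ we find, for $k+d>2\beta$ and small $\eps$,
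\be\label{emom}
\mathsf m_k:=\int_{|a|\le\diam\Omega}|a|^k\bar v(a)\,da\le C\begin{cases}
1&\hbox{if }k+d>q\beta,\\
\log(1/r)&\hbox{if }k+d=q\beta,\\
r^{k+d-q\beta}&\hbox{if }k+d<q\beta.
\end{cases}
\ee

\begin{proof}[Proof of Theorem \ref{tatom}]
Lemma \ref{lEL} gives the form of the minimizers, with $1-m=\tau\int v$.

i) If $q<d+p$, Lemma \ref{lsmall} gives $1-m\le C\tau$. Otherwise $q\ge d+p>2$, so that $d>2\beta$ and $d+q\alpha\ge d+p>2$. Lemma \ref{llarge} and \eqref{emom} with $k=0$ give
$$1-m\le C\big(\tau\log(1/r)+r^{d+q\alpha-2}\big)\to0.$$

ii) Suppose $m>0$. Then $c=U(z)$, and \eqref{ecrit} gives $U(x)-c\le C|x-z|^{\min\{q,2\}}$. Since $\beta\min\{q,2\}\ge d$ and $\inf f>0$, the function $v$ is not integrable near $z$. This is a contradiction.
\end{proof}

\section{The second order $\Gamma$-convergence result}\label{sgam}

We assume (A) and prove Theorem \ref{tsec}. We will show that $J$ is continuous on the compact set $Z$ and that, for every $\psi$,
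\be\label{egoal}
\lim_{\eps\to0}\frac{\min(G_\eps+\omega\psi)-\min H}\omega=\min_Z(J+\psi).
\ee
Lemma \ref{lcrit} then gives the statement for $G_\eps$. It also gives the one for $G_{N,\eps}$. Indeed, $\eps\ge N^{-\theta}$ implies $M\ge\tau^{1-1/(\theta\beta)}$, so for small $\theta$ the error $CM^{-\kappa}$ in Proposition \ref{pcomp} is $o(\tau)$, and $\tau\le\omega$ for small $\eps$.

When $q\ge d+p$ we write
$$P(v)=\int_\Omega|a|^{q-2}a\,v(x)\,dx.$$
In this case $H$ is $C^1$ on $\R^d$, with $\nabla H(z)=-2qP(\phi_z)$, and projection onto $\Omega$ does not increase $H$. Hence
\be\label{ebal}
P(\phi_z)=0\qquad\hbox{for }z\in Z.
\ee
At a boundary point the existence of a supporting hyperplane rules this out, so $Z$ lies in the interior of $\Omega$.

Both inequalities in \eqref{egoal} rest on the following expansion.

\begin{lemm}\label{lexp}
Along a sequence $\eps\to0$, let $\mu=\tau v\,dx+m\delta_z$ be probabilities with $z\to z_0\in Z$ and $v\to\phi_{z_0}$ a.e. If $q<d+p$, assume that $v\to\phi_{z_0}$ in $L^1$. If $q\ge d+p$, assume \eqref{ebar} and
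\be\label{ecross}
\tau\,|P(v)|\int_\Omega|a|\,v\,dx=o(\omega).
\ee
Put $w=|a|^q$ if $q<q_*$, and $w=|a|^q+\tau A_{z_0}(a)$ if $q\ge q_*$. Then
\be\label{emain}
G_\eps(\mu)=H(z)+\omega J(z_0)+\int_\Omega\Big(\rho v^{-s}+2wv-\frac2\alpha fw^\alpha\Big)dx+o(\omega).
\ee
\end{lemm}

\begin{proof}
If $q<d+p$, this follows from \eqref{eid} and the continuity of $W$. Let $q\ge d+p$. Since
$$\iint\big(\widetilde W-W\big)(a,b)\,v(x)v(y)\,dx\,dy=2q\,P(v)\cdot\int a\,v\,dx,$$
condition \eqref{ecross} allows us to replace $W$ by $\widetilde W$ in \eqref{eid}, with an error $o(\omega)$. We write
\be\label{esplit}
\widetilde W(a,b)=\big[V(b-a)-V(b)+\nabla V(b)\cdot a\big]+\big[\nabla V(a)\cdot b-V(a)\big].
\ee
For $|a|\le|b|$ the first bracket is $O(|a|^2|b|^{q-2})$ and the second is $O(|a|^{q-2}|b|^2)$.

\smallskip
{\it The case $q<q_*$.} By symmetry and \eqref{ebar},
$$|\widetilde W(a,b)|\,v(x)v(y)\le C\big(|a|^{2-q\beta}|b|^{q\alpha-2}+|a|^{q\alpha-2}|b|^{2-q\beta}\big).$$
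Both exponents exceed $-d$, so these functions are equi-integrable on $\Omega\times\Omega$ as $z$ varies. By Vitali's theorem the double integral tends to $J(z_0)$, and \eqref{emain} follows.

\smallskip
{\it The case $q\ge q_*$.} Write $A=A_{z_0}$ and fix $0<\vartheta<\min\{1,d+q\alpha-2\}$. Since $q\beta\ge d+2$, we have $q>4+\vartheta$. For $|a|\le|b|$ the first bracket in \eqref{esplit} equals $\frac12D^2V(b)a\cdot a+O(|a|^3|b|^{q-3})$, and $D^2V(a)b\cdot b=O(|a|^{q-2}|b|^2)$. By symmetry, for all $a$ and $b$,
\begin{multline*}
\Big|\widetilde W(a,b)-\tfrac12D^2V(b)a\cdot a-\tfrac12D^2V(a)b\cdot b\Big|\\
\le C\big(|a|^{2+\vartheta}|b|^{q-2-\vartheta}+|a|^{q-2-\vartheta}|b|^{2+\vartheta}\big).
\end{multline*}
By \eqref{emom} we have $\mathsf m_{q-2-\vartheta}\le C$, $\tau\mathsf m_2\le C\omega$ and $\tau\mathsf m_{2+\vartheta}=o(\omega)$. Moreover $|D^2V(b)|v\le C|b|^{q\alpha-2}$, so by Vitali's theorem $\frac12\int D^2V(b)v(y)\,dy$ tends to the matrix of $A$. Therefore
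$$\tau\iint\widetilde W(a,b)v(x)v(y)\,dx\,dy=2\tau\int A(a)v\,dx+o(\omega),$$
that is, $G_\eps(\mu)=\int(\rho v^{-s}+2wv)\,dx+o(\omega)$. It remains to show that
$$\Delta:=\frac2\alpha\int_\Omega f\Big[\big(|a|^q+\tau A(a)\big)^\alpha-|a|^{q\alpha}\Big]dx=\omega J(z_0)+o(\omega).$$
Recall that $f$ is continuous and that $z_0$ is an interior point.

If $q=q_*$, the ball $|a|\le r$ contributes $O(r^{d+q\alpha})=O(\tau)$. Outside this ball the square bracket equals $\alpha\tau A(a)|a|^{-d-2}+O(\tau^2|a|^{2-q-d})$, and the remainder also contributes $O(\tau)$. Thus
$$\Delta=2\tau\big(f(z_0)+o(1)\big)\log(1/r)\int_{\mathbb S^{d-1}}A.$$
This is the claim, because $\tau\log(1/r)=\omega/(q-2)$.

If $q>q_*$, we substitute $a=r\xi$. The function $(|\xi|^q+A(\xi))^\alpha-|\xi|^{q\alpha}$ is at most $C\min\{1,|\xi|^{2-q\beta}\}$, hence integrable on $\R^d$. By dominated convergence, and then by polar coordinates with $t=A(\xi)|\xi|^{-q}$,
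\begin{align*}
\frac\Delta\omega&\to\frac{2f(z_0)}\alpha\int_{\R^d}\Big[\big(|\xi|^q+A(\xi)\big)^\alpha-|\xi|^{q\alpha}\Big]d\xi\\
&=\frac{2f(z_0)}{\alpha(q-2)}\int_{\mathbb S^{d-1}}A^\gamma\ \int_0^\infty\frac{(1+t)^\alpha-1}{t^{1+\gamma}}\,dt.
\end{align*}
An integration by parts shows that the last integral equals $\frac\alpha\gamma{\rm B}(1-\gamma,\gamma-\alpha)$, so the limit is $J(z_0)$.
\end{proof}

The same equi-integrable bounds hold for $v=\phi_z$. They show that the integrals defining $J$ and $A_z$ converge absolutely and depend continuously on $z$. For $q<d+p$ this is clear because $q\beta<d$. Hence $J$ is continuous on $Z$.

\subsection{The $\Gamma$-limsup inequality}

Fix $z=z_0\in Z$. If $q<d+p$ we take $v=\phi_z$ and $m=1-\tau\int v$, as in \cite{bgo14}. The integral in \eqref{emain} then vanishes.

If $q\ge d+p$, fix $\eta\in(0,1)$ and take
$$v=f\,\max\{w,(\eta r)^q\}^{-\beta}.$$
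Then $v\to\phi_z$ a.e.\ and $v\le C_\eta(|a|+r)^{-q\beta}$, which implies \eqref{ebar}. Also
$$\tau\int v\,dx\le C_\eta\big(\tau\log(1/r)+r^{d+q\alpha-2}\big)\to0.$$
So $\mu=\tau v\,dx+(1-\tau\int v)\delta_z$ is a probability for small $\eps$, and $\mu\rightharpoonup\delta_z$.

We check \eqref{ecross}. We have
$$0\le\phi_z-v\le C\phi_z\min\{1,r^2/|a|^2\}.$$
Indeed, for $|a|\ge r$ the difference vanishes if $q<q_*$, and it is at most $C\phi_z(r/|a|)^{q-2}$ if $q\ge q_*$, in which case $q>4$. By \eqref{ebal} and dominated convergence,
$$|P(v)|\le Cr\int_\Omega|a|^{q\alpha-2}\min\Big\{\frac{|a|}r,\frac r{|a|}\Big\}\,dx=o(r).$$
Furthermore $\tau r\int|a|v\,dx\le C_\eta\tau\int_\Omega(|a|+r)^{2-q\beta}\,dx\le C_\eta\omega$. This proves \eqref{ecross}.

The integrand in \eqref{emain} vanishes where $w\ge(\eta r)^q$. The remaining set is contained in $B_{\eta r}(z)$, and there the integrand is at most $\frac2\alpha f(\eta r)^{q\alpha}$. So the integral is at most $C(\eta r)^{d+q\alpha}\le C\eta^d\omega$, with $C$ independent of $\eta$. In all cases
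$$\limsup_{\eps\to0}\frac{\min(G_\eps+\omega\psi)-\min H}\omega\le J(z)+\psi(z)+C\eta^d.$$
We let $\eta\to0$ and minimize over $z\in Z$.

\subsection{The $\Gamma$-liminf inequality}

Take a sequence $\eps\to0$ which realizes the lower limit in \eqref{egoal}. Let $\mu=\tau v\,dx+m\delta_z$ minimize $G_\eps+\omega\psi$, and pass to a subsequence as in Lemma \ref{lEL}.

If $q<d+p$, Lemma \ref{lsmall} and Vitali's theorem give $v\to\phi_{z_0}$ in $L^1$. If $q\ge d+p$, Lemma \ref{llarge} gives \eqref{ebar}, and \eqref{ecrit} reads
$$P(v)=\frac\omega{2q}\nabla\psi(z).$$
Since $\tau\int|a|v\,dx=\int|x-z|\,d\mu\to0$, condition \eqref{ecross} holds.

Thus Lemma \ref{lexp} applies in both cases. The integral in \eqref{emain} is nonnegative by \eqref{eyoung}, and $H(z)\ge\min H$. Therefore
$$\liminf_{\eps\to0}\frac{\min(G_\eps+\omega\psi)-\min H}\omega\ge J(z_0)+\psi(z_0)\ge\min_Z(J+\psi).$$
This proves \eqref{egoal}, and with it Theorem \ref{tsec}.\qed

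\section{Some examples}\label{sexa}

\begin{exam}[The range of $K$ is sharp]
Let $d=p=1$, $q=2$ and $\Omega=[-1,1]$, with $\rho=2$ on $[-1,0]$ and $\rho=1$ on $(0,1]$. The minimum point of $H$ is the median of $\sqrt\rho$, namely $(\sqrt2-2)/4\simeq-0.146$, the value computed in \cite[Section 5.1]{bgo14}. By Theorem \ref{tdis} this is the hub of the $N$-point problem for $N^{-3}\ll K\ll N^{-1}$. For fixed $K$ the hub minimizes $H_\infty$ instead, so it is the median of $\rho$, namely $-1/4$.

As $\lambda\to\infty$, every competitive set $S$ in the definition of $H_\lambda(z)$ lies within $C\lambda^{-1/q}$ of $z$, so $H_\lambda\to H_\infty$ uniformly. The hub is therefore already close to $-1/4$ when $K=\lambda/N$ with $\lambda$ large. Thus $KN\to0$ cannot be weakened to $KN=O(1)$.

At the other end, for any data, optimal configurations do not concentrate if $KN^{2+s}$ stays bounded. In that case $N^s\min E_{N,K}\le C$. But if $\mu_N\rightharpoonup\delta_z$, only $o(N)$ airports lie outside any given ball around $z$. Then $N^{1/d}\dist(x,\spt\mu_N)\to\infty$ in measure, and $N^sE_{N,K}(\mu_N)\to\infty$.
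\end{exam}

\begin{exam}[Selection of the hub between two cities]
Let $d=1$, $p=2$, $q=3/2$ and $\Omega=[-1-h,1+h]$. Take $\rho=h^{-3}$ for $1\le|x|\le1+h$ and $\rho=0$ elsewhere. Here $q\alpha=1$, so $Z=[-1,1]$, and the first order limit allows any point between the two cities. The kernel $W(a,b)|ab|^{-1/2}$ extends continuously to $\R^2$, and $f\,dx\rightharpoonup\delta_{-1}+\delta_1$ as $h\to0$. Summing the four resulting terms we find, uniformly on $Z$,
$$J(z)\to-\frac8{\sqrt2+\sqrt{1-z}+\sqrt{1+z}}\qquad\hbox{as }h\to0.$$
The limit is minimal only at $z=\pm1$. So for small $h$ the hub lies next to one of the cities, and for small $\eps$ no optimal measure is symmetric.
\end{exam}

\begin{exam}[The three orders occur]
Let $\Omega$ be the unit disc in $\R^2$, with $p=1$ and $\rho=4$. Then $f=1$, $\tau=\eps^{2/3}$, $q_*=6$, $Z=\{0\}$ and $\min H=36\pi/(6+q)$. For $q=4$ we have $\widetilde W=2|a|^2|b|^2+4(a\cdot b)^2$, and for $q\ge6$ we have $A_0(\xi)=\frac{3\pi q}2|\xi|^2$. Theorem \ref{tsec} gives
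$$\min G_\eps-\min H\sim\begin{cases}
9\pi^2\,\eps^{2/3}&\hbox{if }q=4,\\[1mm]
6\pi^2\,\eps^{2/3}\log(1/\eps)&\hbox{if }q=6,\\[1mm]
\frac{2\pi}3(18\pi)^{3/5}\,{\rm B}\big(\frac25,\frac4{15}\big)\,\eps^{2/5}&\hbox{if }q=12.
\end{cases}$$
\end{exam}

\section{Conclusions}\label{sconc}

The functional $H$ of \cite{bgo14} governs the problem with $N$ airports in the range $N^{-2-p/d}\ll K\ll N^{-1}$. In this range the number of airports away from the hub is of order $(KN)^{-d/(d+p)}$, and they are distributed according to $\phi_z$. The next term of the cost changes nature at $q_*$. Below $q_*$ it comes from the interaction of the outlying airports over the whole region. Above $q_*$ it comes from a core of radius $\eps^{\beta/(q-2)}$ around the hub, on which the outlying airports act through the quadratic form $A_z$.

Two questions are not settled here. We have not computed the second order limit when $d=1$ and $1+p\le q\le1+1/p$. And for $N$ airports we obtain the second order limit only when $\eps\ge N^{-\theta}$, with an exponent $\theta$ which we do not claim to be optimal.

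\end{document}
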